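# Large-scale multiple testing under total positivity: optimality of the plug-in rule without consistent estimation

Claude

*Autonomous unpublished manuscript*

**Summary.** The local index of significance (LIS) procedure ranks $m$ hypotheses by their posterior null probabilities, and in practice it is run with an estimated model. We study the cost of this estimation when the hidden states are totally positive (MTP$_2$) and the noise is either independent, or Gaussian and totally positive. We prove that two such models with the same noise law, whose log-likelihoods differ by $o(m)$, give nearly the same LIS values on average, outside an event of exponentially small probability. Hence maximum likelihood over any such class of bracketing entropy $o(m)$ reproduces the oracle values. No stationarity, mixing or identifiability of the law of the states is required. The noise law may also be estimated, within regular identifiable families. If nulls and non-nulls are both positive proportions and the likelihood ratio is unbounded, the plug-in procedure asymptotically controls the false discovery proportion and is as powerful as any procedure that does so. For white Gaussian noise we prove a converse. If any method attains the oracle classification risk over a totally positive class at every signal strength, then so does a sieve maximum likelihood plug-in rule.

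*Keywords*: False discovery proportion; FKG inequality; Hidden Markov random field; Local index of significance; Maximum likelihood; Total positivity

## 1. Introduction

Signals in imaging, genomics and disease surveillance tend to occur together, and so do the errors with which they are measured. A testing procedure can gain power from this dependence, but it must first learn the dependence, often from the single data vector that it is about to test.

Let $\theta_i=1$ if hypothesis $i$ is non-null and $\theta_i=0$ otherwise. Suppose that a procedure makes $R$ rejections, of which $N_{10}$ are false and $N_{11}$ are true, and that it misses $N_{01}$ non-nulls. Its false discovery proportion is $\mathrm{FDP}=N_{10}/(R\vee1)$. Its false discovery and non-discovery rates are $\mathrm{FDR}=E(\mathrm{FDP})$ and $\mathrm{FNR}=E[N_{01}/\{(m-R)\vee1\}]$.

Sun and Cai (2009) proposed ranking the hypotheses by $\mathrm{LIS}_i=P(\theta_i=0\mid X)$. For a stationary two-state hidden Markov model they showed that consistent parameter estimates can be plugged in without asymptotic loss. Their proof uses the exponential forgetting of the chain. They asked what happens under other forms of dependence, where consistent estimates may be unavailable and the estimation step might destroy optimality.

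The procedure has since been extended to Markov random fields (Shu *et al.*, 2015; Liu *et al.*, 2016) and to spatial models (Sun *et al.*, 2015). Abraham *et al.* (2022) proved validity and power guarantees for nonparametric hidden Markov models. There are also results on the two ingredients of the original argument. Comets and Gidas (1992) treated consistency for partially observed lattice fields, and Rebeschini and van Handel (2015) treated forgetting for mixing monotone fields. Both ingredients can fail, however. An Ising model on a general network may have long-range order and unidentifiable parameters. For independent effects, Jiang and Zhang (2009) showed that a good likelihood fit is enough to approximate the Bayes rule. Han and Zhang (2026) allowed correlated Gaussian noise, but they estimated a one-dimensional prior, which does not determine the posterior given all the data.

In this paper we show that, under total positivity, neither ingredient is needed. A good likelihood fit is enough, and the fit need only be good to within a factor $e^{o(m)}$. The main inequality (theorem 2) is non-asymptotic, and its constants do not depend on the law of the states. It allows a search over $e^{o(m)}$ models, which is the largest order possible. The results cover ferromagnetic fields on arbitrary graphs at all temperatures, chains with $o(m)$ unknown change points, and unknown networks learned from replicates. They also cover totally positive Gaussian noise whose covariance is unknown but well conditioned, with bounded row sums.

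The reason is that the data reveal the total number of non-nulls to within $O(m^{1/2})$, whatever the dependence between the states. Under total positivity, this one statistic bounds the posterior fluctuations of every partial count. It follows that the LIS values barely change when a small random part of the data is deleted. The deleted observations can then be used to check two models against each other.

The ingredients have precedents. Newman (1980) controlled functions of associated variables by their sum. Krzakala *et al.* (2010) and Chatterjee (2015) used positive correlations to exclude glassy behaviour in random-field Ising models. The passage from exponential moments to a transportation inequality is that of Bobkov and Götze (1999). Our unbiased estimate of false counts follows Hannan and Robbins (1955) and Weissman *et al.* (2005). Whitening by added noise appears in Li and Fithian (2021). To our knowledge, the resulting comparison between likelihoods and LIS values is new.

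Section 2 defines the models, and Section 3 studies the oracle and data-driven procedures. Section 4 gives converse results and Section 5 gives examples. Section 6 discusses limitations. The proofs are in Appendices A and B.

## 2. Compound decision problem in an attractive model

A model $\vartheta$ consists of a prior $P$ on $\{0,1\}^m$ and a noise law, that is, a conditional density $f(x\mid\theta)$. We consider two types of noise.

*Independent noise.* Given $\theta$, the $X_i$ are independent with densities $f_{\theta_i}$. The corresponding distributions $F_0$ and $F_1$ are distinct and otherwise arbitrary.

*Gaussian noise.* Here $X=a\theta+Z$, where $a>0$, $Z\sim N(0,\Sigma)$ is independent of $\theta$, and $\Sigma$ is positive definite. In this case we put $F_0=N(0,b)$ and $F_1=N(a,b)$, where $b$ is the largest eigenvalue of $\Sigma$.

A distribution $P$ is MTP$_2$ (Karlin and Rinott, 1980) if
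$$P(\theta\vee\eta)\,P(\theta\wedge\eta)\ge P(\theta)\,P(\eta)\qquad\text{for all }\theta,\eta .$$
Zero probabilities are allowed. We call $P$ *signed* MTP$_2$ if it becomes MTP$_2$ when $\theta_i$ is replaced by $1-\theta_i$ on some set of coordinates.

*Definition 1.* A model with independent noise is *attractive* if its prior is signed MTP$_2$. A model with Gaussian noise is *attractive* if its prior is MTP$_2$ and the off-diagonal entries of $\Sigma^{-1}$ are non-positive.

Ferromagnetic Ising models with arbitrary external fields are MTP$_2$. Every two-state Markov chain, homogeneous or not, is signed MTP$_2$: relabel the sites in turn so that each transition matrix has a non-negative determinant. The condition on $\Sigma$ says that all partial correlations are non-negative.

Write $p_\vartheta(\theta,x)$ for the joint density and $p_\vartheta(x)$ for the likelihood. Define
$$L_i^\vartheta=P_\vartheta(\theta_i=0\mid X),\qquad d(\vartheta,\vartheta')=\frac1m\sum_{i=1}^m|L_i^\vartheta-L_i^{\vartheta'}| .$$
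The true model is denoted by $\vartheta$, and $L_i=L_i^\vartheta$. The weighted classification loss is
$$\frac1m\sum_i\{\lambda(1-\theta_i)\delta_i+\theta_i(1-\delta_i)\}.\tag{1}$$
Its risk is minimized by the oracle rule $\delta_i=I\{L_i<1/(1+\lambda)\}$. Using an estimate $\hat\vartheta$ in this rule increases the risk by at most $(1+\lambda)E\,d(\vartheta,\hat\vartheta)$.

The noise enters our bounds through
$$\kappa=\sup_A|F_1(A)-F_0(A)|,\qquad \chi=\min[1,\max\{\chi^2(F_0\|F_1),\chi^2(F_1\|F_0)\}],\qquad m_*=m\kappa^4/\chi .$$
Since $\chi^2(F_0\|F_1)\ge4\kappa^2$, we have $\kappa^2\le\chi\le1$. We call $m_*$ the *effective number of tests*. It is of order $m$ for a fixed pair $(F_0,F_1)$, and of order $m\min(1,a^2/b)$ for Gaussian noise.

## 3. Oracle and data-driven procedures under total positivity

### 3.1. Oracle testing procedure

Fix $\alpha\in(0,1)$ and order the LIS values increasingly. The oracle procedure of Sun and Cai (2009) rejects the hypotheses with the $R$ smallest values, where
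$$R=\max\Big\{k\ge0:\sum_{j\le k}L_{(j)}\le\alpha k\Big\}.\tag{2}$$
This bounds the posterior mean of FDP by $\alpha$. In an attractive model the realized number of false discoveries stays close to its posterior mean, however strong the dependence between the states.

**Theorem 1.** Let $\vartheta$ be attractive. For every procedure $\delta\in\{0,1\}^m$, possibly randomized, and every $y>0$,
$$P_\vartheta\Big(\Big|N_{10}-\sum_i\delta_iL_i\Big|>y\,m^{1/2}/\kappa\Big)\le2e^{-y^2/2}.$$

### 3.2. Estimating the law of the states

The following inequality is the main result of the paper.

**Theorem 2.** Let $\vartheta$ and $\vartheta'$ be attractive models with the same noise law. For every $m$ and every $r>0$,
$$P_\vartheta\big\{p_{\vartheta'}(X)\ge e^{-r}p_\vartheta(X)\ \text{ and }\ d(\vartheta,\vartheta')>62\,(r/m_*)^{1/4}\big\}\le4e^{-r}.$$

The two priors may have different graphs and need not be close in any sense. Because the bound is exponential in $r$, it extends to large model classes $\mathcal M$. We measure their size by upper brackets, as is usual for maximum likelihood (Wong and Shen, 1995).

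*Assumption 1 (complexity $r$).* There is a set $\mathcal N$ of at most $e^r$ attractive models such that each $\vartheta'\in\mathcal M$ has some $\vartheta''\in\mathcal N$ with $p_{\vartheta'}(\theta,x)\le e^rp_{\vartheta''}(\theta,x)$ for all $\theta$ and $x$.

A list of $N$ attractive models satisfies this with $r=\log N$. Define
$$\mathcal C=\{\vartheta'\in\mathcal M:p_{\vartheta'}(X)\ge e^{-r}p_\vartheta(X)\}.$$
If $\vartheta\in\mathcal M$, this set contains every model whose log-likelihood is within $r$ of the maximum.

**Theorem 3.** Let $\vartheta$ be attractive. Suppose that assumption 1 holds and that all models in $\mathcal N$ have the true noise law. Then, with probability at least $1-6e^{-r}$,
$$\sup_{\vartheta'\in\mathcal C}d(\vartheta,\vartheta')\le80\,(r/m_*)^{1/4}.$$

### 3.3. Estimating the noise law as well

From now on, models and classes may change arbitrarily with $m$. If the noise is unknown, some condition is needed to identify it.

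*Assumption 2.* The noise laws of $\vartheta$ and of the models in $\mathcal N$ all belong to one of the following families.

(a) Independent noise, with $(f_0,f_1)$ in a fixed set $\mathcal F$ of pairs of distinct positive densities such that:

- every sequence in $\mathcal F$ has a subsequence converging almost everywhere to a member of $\mathcal F$;
- for some $\gamma>0$, a single integrable function dominates $(f_j')^{1+\gamma}f_j^{-\gamma}$ for all $(f_0,f_1),(f_0',f_1')\in\mathcal F$ and $j=0,1$;
- if $(1-w)f_0+wf_1=(1-w')f_0'+w'f_1'$ with $0<w<1$ and $0\le w'\le1$, then $(f_0,f_1)=(f_0',f_1')$.

(b) Gaussian noise such that, for a fixed $B\ge1$, we have $B^{-1}\le a\le B$, all eigenvalues of $\Sigma$ are at least $B^{-1}$, and $\max_i\sum_j|\Sigma_{ij}|\le B$.

Family (a) includes an unknown normal null and a normal mixture alternative with boundedly many components, provided that the null and alternative (mean, variance) pairs lie in disjoint compact subsets of $\mathbb R\times(0,\infty)$. The last condition then follows from the identifiability of finite normal mixtures (Teicher, 1963).

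*Assumption 3.* For some $\varepsilon_0>0$, the event $G=\{\varepsilon_0\le m^{-1}\sum_i\theta_i\le1-\varepsilon_0\}$ has $P_\vartheta$-probability tending to 1.

**Theorem 4.** Let $\vartheta$ be attractive, and let assumptions 1–3 hold with $r=o(m)$. Then $\sup_{\vartheta'\in\mathcal C}d(\vartheta,\vartheta')\to0$ in probability.

### 3.4. A data-driven testing procedure

The plug-in procedure applies rule (2) to the values $L_i^{\hat\vartheta}$. We mark its outcomes with hats. The next condition, like assumption 5 of Sun and Cai (2009), ensures that the oracle makes discoveries. It holds for Gaussian noise whenever $a^2/b$ is bounded away from 0.

*Assumption 4.* The true noise law satisfies $\liminf_mF_1(f_0\le\tau f_1)>0$ for every $\tau>0$.

**Theorem 5.** Suppose that the conditions of theorem 3 or of theorem 4 hold with $r=o(m)$, and that assumptions 3 and 4 hold. Let $P_\vartheta(\hat\vartheta\in\mathcal C)\to1$, as is the case for any maximum likelihood estimate when $\vartheta\in\mathcal M$. Then:

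(a) $\hat R/R\to1$ in probability, and $\hat N_{10}-N_{10}=o_p(m)$, where $R$ and $N_{10}$ refer to the oracle;

(b) $\widehat{\mathrm{FDP}}\le\alpha+o_p(1)$, and the FDR levels of the two procedures differ by $o(1)$; so do their FNR levels if, with probability tending to 1, the oracle accepts at least a fixed proportion of the hypotheses;

(c) every procedure with $\mathrm{FDP}\le\alpha+o_p(1)$, even one that knows $\vartheta$, makes at most $\hat N_{11}+o_p(m)$ true discoveries.

Part (c) compares procedures that control the realized FDP. Controlling only its expectation is a different optimization problem (Heller and Rosset, 2021).

## 4. When can the oracle be attained?

Could a different method succeed on classes that are too large for the plug-in approach? For white Gaussian noise it cannot, if it must work over a range of signal strengths.

Let $X=a\theta+Z$, with $Z\sim N(0,I)$ and $a$ known. Let $\mathcal P_m$ be any class of signed MTP$_2$ priors. Fix $a_0>0$ and define the capacity $C_m$ as the supremum of the mutual information $I(P;X)$ at $a=a_0$, where $P$ is drawn from a finitely supported distribution on $\mathcal P_m$.

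**Theorem 6.** The following statements are equivalent.

(a) For every $a\in(0,a_0]$ and $\lambda>0$, some rule has risk under loss (1) within $o(1)$ of the oracle risk, uniformly over $\mathcal P_m$.

(b) $C_m=o(m)$.

(c) For every $a\in(0,a_0]$ there is a list of $e^{o(m)}$ members of $\mathcal P_m$, possibly random but independent of the data, such that maximum likelihood over the list gives $E\,d(\vartheta,\hat\vartheta)\to0$ uniformly over $\mathcal P_m$.

The implication from (a) to (b) is an application of the information–estimation identity of Guo *et al.* (2005); see also Verdú (2010). Total positivity is used for the implication from (b) to (c).

*Remark 1.* The requirement $r=o(m_*)$ for a vanishing bound in theorem 3 cannot be weakened, even at a single signal strength. Take $a=1$ and let $\Sigma$ be block diagonal, with $k\times k$ blocks $(I+\mathbf 1\mathbf 1^{\mathrm T})/2$. Then $m_*\asymp m/k$. Consider the point masses at configurations that are constant on blocks and vanish outside a given fraction $\varepsilon$ of the blocks. These models are attractive, and $r\asymp\varepsilon m_*$. Each block mean is sufficient for its state and has variance at least $1/2$. Hence every estimate of the LIS values has worst-case mean absolute error at least $\varepsilon\Phi(-2^{-1/2})$.

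*Remark 2.* Theorem 2 fails without total positivity. For white Gaussian noise, let $P'$ be uniform on $\{0,1\}^m$ and let $I_0=I(\theta_1;X_1)$ under $P'$. By Shannon's coding theorem, there is a set of $e^{mI_0-o(m)}$ configurations that can be decoded with vanishing error. Let $P$ be uniform on this set. The relative entropy between the two data laws is $mI_0-I(\theta;X)=o(m)$, so $p_{\vartheta'}(X)\ge e^{-o(m)}p_\vartheta(X)$ with probability tending to 1. Yet the true LIS values are close to 0 or 1, whereas those of $P'$ are ordinary local false discovery rates.

## 5. Applications

*5.1. Hidden random fields.* Let $P(\theta)\propto\exp\{\sum_{j\le q}\beta_jT_j(\theta)\}$, where $q\le m$ and the $|T_j|$ and $|\beta_j|$ are bounded by a fixed power of $m$. Let $\beta$ range over values for which $P$ is MTP$_2$. A net in this parameter set gives $r=O(q\log m)$. Thus any model with $q=o(m/\log m)$ is allowed. This includes ferromagnetic Ising models with region-specific parameters on any graph, including critical and low temperature models.

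Unknown normal mixture densities, as described after assumption 2, add only $O(\log m)$ to $r$. To see this, round the means and weights at scale $1/m$ and inflate the variances by a factor $1+O(1/m)$. The resulting densities dominate the original ones up to a factor $1+O(1/m)$. They lie in a slightly larger family that still satisfies assumption 2(a). Rounding and inflating $\Sigma$ deals with family (b) in the same way.

*5.2. Surveillance series.* Let $\theta$ be a Markov chain whose transition matrix is constant on each of $k$ unknown intervals. Round the probabilities up to multiples of $k/m$ and renormalize. This gives $r=O\{k\log(em/k)\}$, which is $o(m)$ whenever $k=o(m)$. The transition probabilities may approach or equal 0 and 1. If the chain is positively dependent, the noise may also be Gaussian AR(1) with an unknown coefficient in a compact subset of $[0,1)$.

*5.3. Unknown networks.* Suppose that $g\ge2$ genes are tested under $k$ independent conditions, so that $m=gk$. Let the conditions share an unknown ferromagnetic Ising prior with bounded parameters, and an unknown attractive noise law from family (b). If the Ising graph and the graph of $\Sigma^{-1}$ have bounded degree, then $r=O(g\log m)$. This is $o(m)$ as soon as $k/\log g\to\infty$. Neither graph needs to be recovered.

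## 6. Discussion

Within the models considered, the estimation step does not cost the LIS procedure its optimality. Several limitations remain.

First, the true model must be attractive, and we give no guarantee when the fitted class misses the true log-likelihood by an amount of order $m$. Second, theorem 5 concerns a positive proportion of non-nulls. Theorem 3 holds at any sparsity, but it measures error on the scale $m$. Third, although the threshold $r=o(m_*)$ is sharp, we do not claim that the exponent $1/4$ is, and the constants are too large for numerical use.

Finally, the results are statistical and do not supply an algorithm. The likelihood and the LIS values are ratios of log-supermodular partition functions, for which Liu and Yin (2026) give subexponential approximation algorithms. Our theorems require the log-likelihood to be maximized only to within $o(m)$.

## Appendix A: Proofs of main results

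We write $\pi(g)$ for expectation under $\pi$, $\pi\theta$ for the mean vector and $\mathrm{KL}$ for relative entropy. Primes indicate the model, so that $p'=p_{\vartheta'}(X)$, and $\pi'$ is the posterior of $\theta$ under $\vartheta'$. We use three standard facts.

- *FKG inequality* (Fortuin *et al.*, 1971). If $\pi$ is MTP$_2$, and $g$ and $h$ are both increasing or both decreasing, then $\pi(gh)\ge\pi(g)\pi(h)$.
- *Hoeffding's lemma.* A centred variable $V$ with range of length $l$ satisfies $Ee^{sV}\le e^{s^2l^2/8}$.
- *Entropy inequality.* We have $\nu(g)\le\mathrm{KL}(\nu\|\pi)+\log\pi(e^g)$.

We also change measure repeatedly. For an event $A$ determined by $X$ and by independent auxiliary randomness,
$$P_\vartheta(A,\ p'\ge e^{-r}p)\le e^rP_{\vartheta'}(A).\tag{3}$$

*Reduction to independent observations.* For independent noise, put $W=X$ and let $Y$ be constant. For Gaussian noise, draw an independent $\xi\sim N(0,bI-\Sigma)$ and put
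$$W=X+\xi,\qquad Y=\Sigma^{-1}X-W/b .$$
Given $\theta$, we have $W\sim N(a\theta,bI)$ and $\operatorname{cov}(Y,W)=0$. In both cases, therefore, the $W_i$ are independent with laws $F_{\theta_i}$ given $(\theta,Y)$. The pair $(W,Y)$ is equivalent to $(X,\xi)$, so the posterior given $(W,Y)$ is still $\pi$.

For $S\subset\{1,\ldots,m\}$, let $\pi^S$ be the posterior given $(Y,W_{S^c})$. Up to factors that each involve one coordinate, $\pi^S$ is proportional to $P(\theta)$ for independent noise, and to $P(\theta)\exp(-a^2\theta^{\mathrm T}\Sigma^{-1}\theta/2)$ for Gaussian noise. Thus, in an attractive model, every $\pi^S$ is signed MTP$_2$ with the same relabelling.

Let $\sigma_i=-1$ on the relabelled coordinates and $\sigma_i=1$ elsewhere. Define
$$M=\sum_i\sigma_i\theta_i,\qquad\Psi_\pi(s)=\log\pi(e^{sM})+\log\pi(e^{-sM}).$$
Finally, let $A_0=\{f_1>f_0\}$ and $t(w)=\{I(w\in A_0)-F_0(A_0)\}/\kappa$. Then $E\{t(W_i)\mid\theta,Y\}=\theta_i$, and $t$ takes values in an interval of length $1/\kappa$ that contains 0.

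The lemmas below are proved in Appendix B. In lemmas 2 and 3 the model is attractive.

**Lemma 1.** Let $\pi$ be signed MTP$_2$ and let $s>0$. For all $v\in[-1,1]^m$ and all distributions $\nu$,
$$\pi\{e^{s\,v\cdot(\theta-\pi\theta)/2}\}\le e^{\Psi_\pi(s)/2},\qquad s\|\nu\theta-\pi\theta\|_1\le2\,\mathrm{KL}(\nu\|\pi)+\Psi_\pi(s).$$

**Lemma 2.** Let $S$ contain each index independently with probability $u\in[0,1)$, independently of everything else. Then
$$E\exp\{\Psi_{\pi^S}(s)/2\}\le\exp[s^2m/\{8\kappa^2(1-u)^2\}].$$

For the next two lemmas, assign the indices independently and uniformly to $K\ge2$ folds. Let $S(i)$ be the fold containing $i$, and let $E_{\mathrm f}$ denote averaging over the assignment with the data fixed. Define
$$\tilde L_i=\pi^{S(i)\setminus\{i\}}(\theta_i=0),\qquad D=E_{\mathrm f}\|L-\tilde L\|_1 .$$

**Lemma 3.** For $s>0$, $\ Ee^{sD/8}\le\exp\{\chi m/(2K)+s^2m/(4\kappa^2)\}$.

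**Lemma 4.** For each assignment, let $g_i=g_i(W_i;Y,W_{S(i)^c})$ take values in $[-1,1]$. Put
$$h_i=\{1-t(W_i)\}\int g_i(w;Y,W_{S(i)^c})\,\mathrm dF_0(w),\qquad U=E_{\mathrm f}\sum_i(L_ig_i-h_i).$$
Then $Ee^{sU}\le\exp(2Ks^2m/\kappa^2)$ for all real $s$.

**Lemma 5.** Let $\vartheta$ be any model, let $\vartheta''$ be attractive with noise constant $\kappa''$, and let $r>0$. The following holds outside an event of $P_\vartheta$-probability at most $e^{-r}$. If $p''\ge e^{-r}p$, then every $\nu$ with $\mathrm{KL}(\nu\|\pi'')\le2r$ satisfies $\|\nu\theta-\pi''\theta\|_1\le3(mr)^{1/2}/\kappa''$.

### A.1. Proof of theorem 1

We have $N_{10}-\sum_i\delta_iL_i=-\delta\cdot(\theta-\pi\theta)$. Condition on the data and the randomization, and apply lemma 1 with $v=\pm\delta$. Lemma 2 with $u=0$ then gives
$$E\exp\Big\{\pm s\Big(N_{10}-\sum_i\delta_iL_i\Big)\Big\}\le Ee^{\Psi_\pi(2s)/2}\le e^{s^2m/(2\kappa^2)}.$$
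Markov's inequality with $s=y\kappa/m^{1/2}$ completes the proof. ∎

### A.2. Proof of theorem 2

Put $z=(\chi m/r)^{1/2}$. If $z\le1$, then $r/m_*\ge(\chi/\kappa^2)^2\ge1$ and there is nothing to prove. Otherwise take $K=\lceil z\rceil$, so that $2\le K\le2z$.

The two models share $W$, $Y$, $t$ and $F_0$. Let $g_i=\operatorname{sgn}(\tilde L_i-\tilde L_i')$, which has the form required in lemma 4. Let $U$ and $U'$ be the statistics of that lemma for the two models. The terms $h_i$ are the same in both, so
$$U-U'=E_{\mathrm f}\sum_ig_i(L_i-L_i').$$
For each assignment, $\|\tilde L-\tilde L'\|_1=\sum_ig_i(\tilde L_i-\tilde L_i')$. Hence
$$\|L-L'\|_1\le\sum_ig_i(L_i-L_i')+2\|L-\tilde L\|_1+2\|L'-\tilde L'\|_1 .$$
Averaging over the assignments gives
$$\|L-L'\|_1\le(U+2D)+(-U'+2D').\tag{4}$$

Set
$$x=\frac4\kappa(Kmr)^{1/2},\qquad y=\frac8\kappa\Big\{m\Big(\frac{\chi m}{2K}+2r\Big)\Big\}^{1/2}.$$
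Lemma 4 gives $P_\vartheta(U>x)\le\exp\{-\kappa^2x^2/(8Km)\}=e^{-2r}$. Lemma 3 with $s=\kappa^2y/(4m)$ gives
$$P_\vartheta(D>y)\le\exp\{\chi m/(2K)-\kappa^2y^2/(64m)\}=e^{-2r}.$$
The same bounds hold for $-U'$ and $D'$ under $P_{\vartheta'}$. By (3) and (4),
$$P_\vartheta(p'\ge e^{-r}p,\ \|L-L'\|_1>2x+4y)\le2e^{-2r}+2e^{-r}\le4e^{-r}.$$

Let $Q=(\chi mr)^{1/2}=zr$. Then $Kr\le2Q$, $\chi m/K\le Q$ and $r\le Q$. Therefore
$$2x+4y\le(8\sqrt2+32\sqrt{2.5})\,(mQ)^{1/2}/\kappa\le62\,m\,(r/m_*)^{1/4}.\qquad∎$$

### A.3. Proof of theorem 3

We may assume that $r\le m_*$. Apply theorem 2 and lemma 5, with $2r$ in place of $r$, to every $\vartheta''\in\mathcal N$. Also exclude the events $\{p''>e^{2r}p\}$, each of which has probability at most $e^{-2r}$. The total excluded probability is at most $e^r\cdot6e^{-2r}=6e^{-r}$.

On the remaining event, take any $\vartheta'\in\mathcal C$ and let $\vartheta''\in\mathcal N$ dominate it. Then $p''\ge e^{-r}p'\ge e^{-2r}p$, and
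$$\pi'(\theta)\le e^r(p''/p')\,\pi''(\theta)\le e^{4r}\pi''(\theta).$$
Thus $\mathrm{KL}(\pi'\|\pi'')\le4r$, and lemma 5 yields
$$d(\vartheta,\vartheta')\le d(\vartheta,\vartheta'')+3(2r/m)^{1/2}/\kappa''.\tag{5}$$
The first term is at most $62(2r/m_*)^{1/4}$. Since $\kappa''=\kappa$ and $r\le m_*\le m\kappa^2$, the second is at most $3\sqrt2\,(r/m_*)^{1/4}$. Their sum is less than $80(r/m_*)^{1/4}$. ∎

### A.4. Proof of theorem 4

In either family of assumption 2, $\kappa$ is bounded away from 0. For family (a) this follows from compactness and Scheffé's lemma.

**Lemma 6.** Take two sequences of noise laws $f$ and $f'$ from the same family in assumption 2. Along some subsequence, one of the following alternatives holds.

(i) For some $\gamma>0$, $\ \max_\theta\int f'(x\mid\theta)^{1+\gamma}f(x\mid\theta)^{-\gamma}\,\mathrm dx\le e^{o(m)}$.

(ii) There are $c>0$ and sets $A_m$ such that $f(A_m\mid\theta)\le e^{-cm}$ for all $\theta\in G$, and $f'(A_m^c\mid\theta)\le e^{-cm}$ for all $\theta$.

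Fix $\eta>0$. We claim that every sequence of attractive models $\vartheta'$ with noise in the family satisfies
$$\limsup_m\frac1m\log P_\vartheta\{G,\ p'\ge e^{-2r}p,\ d(\vartheta,\vartheta')>\eta\}<0.\tag{6}$$
If not, the probability is $e^{-o(m)}$ along a subsequence. Pass to a further subsequence as in lemma 6.

Under alternative (ii), inequality (3) bounds the probability by $e^{-cm}+e^{2r-cm}$. This is a contradiction.

Under alternative (i), let $\vartheta''$ have the prior of $\vartheta'$ and the noise law of $\vartheta$. This model is attractive. Put $\Lambda(\theta)=\log\{f'(X\mid\theta)/f(X\mid\theta)\}$. By Jensen's inequality, $E_{\vartheta'}e^{\gamma\pi'(\Lambda)}\le e^{o(m)}$. Also $E_{\vartheta'}(p''/p')\le1$. For fixed $\varepsilon>0$, the inequalities
$$\pi'(\Lambda)\le\varepsilon m,\qquad p''\le e^{\varepsilon m}p'$$
therefore fail with exponentially small $P_{\vartheta'}$-probability. By (3), the same is true of their $P_\vartheta$-probability of failure on the event $\{p'\ge e^{-2r}p\}$. When they hold,
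$$p''/p'=\pi'(e^{-\Lambda})\ge e^{-\varepsilon m},\qquad\mathrm{KL}(\pi'\|\pi'')=\pi'(\Lambda)+\log(p''/p')\le2\varepsilon m .$$
In particular, $p''\ge e^{-2\varepsilon m}p$ for large $m$.

Apply theorem 2 and lemma 5 to $\vartheta''$, with $2\varepsilon m$ in place of $r$. Outside a further event of probability at most $5e^{-2\varepsilon m}$, we obtain $d(\vartheta,\vartheta')\le C(\varepsilon^{1/4}+\varepsilon^{1/2})$, where $C$ depends only on the noise family. For small $\varepsilon$ this is less than $\eta$, which is again a contradiction. This proves (6).

We may increase $r$ so that $r\to\infty$ while $r=o(m)$. For each $m$, choose the member of $\mathcal N$ that maximizes the probability in (6). A union bound then shows that, with probability tending to 1, every $\vartheta''\in\mathcal N$ with $p''\ge e^{-2r}p$ has $d(\vartheta,\vartheta'')\le\eta$. The derivation of (5) did not use a common noise law, and its last term tends to 0. Since $\eta$ was arbitrary, the theorem follows. ∎

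### A.5. Proof of theorem 5

Assumption 4 with $\tau=1/2$ shows that $\kappa$ is bounded away from 0. After increasing $r$ if necessary, theorem 3 or theorem 4 gives $e_m:=d(\vartheta,\hat\vartheta)=o_p(1)$. By theorem 1, every procedure satisfies
$$N_{10}=\sum_i\delta_iL_i+o_p(m).\tag{7}$$

*Step 1: many LIS values are small.* Let $\tau=\alpha\varepsilon_0/4$ and $\beta=F_1(f_0\le\tau f_1)$. Consider the rule $\delta_i=I\{f_0(W_i)\le\tau f_1(W_i)\}$. By the law of large numbers given $\theta$, it makes at least $\varepsilon_0\beta m-o_p(m)$ rejections, of which at most $\tau\beta m+o_p(m)$ are false. By (7), at most $\varepsilon_0\beta m/2+o_p(m)$ of its rejections have $L_i>\alpha/2$. Hence at least $\varepsilon_0\beta m/2-o_p(m)$ indices have $L_i\le\alpha/2$.

Put $\Gamma(k)=\sum_{j\le k}(L_{(j)}-\alpha)$. We have shown that, for some $c>0$, both $R\ge cm$ and $\min_k\Gamma(k)\le-cm$ hold with probability tending to 1.

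*Step 2: the cut-off is stable.* The increments of $\Gamma$ are increasing. If $R<m$, then $\Gamma(R+1)>0$, so the increment at $R+1$ is at least $c$. Therefore, for $y\ge0$,
$$\Gamma(k)\le y\quad\Longrightarrow\quad k\le R+1+y/c.\tag{8}$$
Define $\hat\Gamma$ in the same way from the plug-in values. Both functions are minima over sets of size $k$, so $\max_k|\hat\Gamma(k)-\Gamma(k)|\le me_m$. Apply (8) to $\Gamma$ at $k=\hat R$. Apply it also to $\hat\Gamma$ at $k=R$, with $c-e_m$ in place of $c$. This gives $\hat R-R=o_p(m)$.

*Step 3: conclusions.* By (7),
$$\hat N_{10}=\hat\Gamma(\hat R)+\alpha\hat R+o_p(m),\qquad N_{10}=\Gamma(R)+\alpha R+o_p(m).$$
The increments of $\Gamma$ are at most 1 in absolute value, so part (a) follows. Since $\hat\Gamma(\hat R)\le0$, we also have $\widehat{\mathrm{FDP}}\le\alpha+o_p(1)$. The numbers of missed non-nulls differ by $o_p(m)$, because $N_{01}=\sum_i\theta_i-R+N_{10}$. The statements about FDR and FNR follow by bounded convergence.

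For part (c), suppose that a competitor makes $k$ rejections. By (7), $\Gamma(k)\le o_p(m)$, so (8) gives $k\le R+o_p(m)$. By (7) again, its number of true discoveries is at most
$$\sum_{j\le k}(1-L_{(j)})+o_p(m)\le\sum_{j\le R}(1-L_{(j)})+o_p(m)=\hat N_{11}+o_p(m).\qquad∎$$

### A.6. Proof of theorem 6

Statement (c) implies (a) by the risk bound after (1).

*(a) implies (b).* Take any sequence of finitely supported distributions $w$ on $\mathcal P_m$. Draw $P\sim w$ and put $\bar L=E(L\mid X)$. Let $c=1/(1+\lambda)$. The conditional loss at coordinate $i$ is $1-L_i+(1+\lambda)\delta_i(L_i-c)$. Comparing the best rule based on $X$ alone with the oracle, we see that (a) implies
$$\frac1m\sum_iE\{(c-L_i)_+-(c-\bar L_i)_+\}\to0\qquad\text{for every }c\in(0,1).$$
Integrate over $c$, using $\int_0^1(c-x)_+\,\mathrm dc=(1-x)^2/2$. This gives $E\|L-\bar L\|_2^2=o(m)$ for each $a\le a_0$.

The identity of Guo *et al.* (2005) states that $\mathrm dI(\theta;X)/\mathrm d(a^2)=\frac12E\|\theta-E(\theta\mid X)\|_2^2$. Applying it with and without conditioning on $P$ gives, at $a=a_0$,
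$$I(P;X)=I(\theta;X)-I(\theta;X\mid P)=\frac12\int_0^{a_0^2}E\|L-\bar L\|_2^2\,\mathrm d(a^2).$$
This is $o(m)$ by bounded convergence. The sequence $w$ was arbitrary, so $C_m=o(m)$.

*(b) implies (c).* By data processing, $C_m$ also bounds the mutual information for every $a\le a_0$. Put $r=\{m(C_m+1)\}^{1/2}=o(m)$. Let $\mathcal P^0\subset\mathcal P_m$ be a finite $1/m$-net in $\ell_1$-distance.

Take any distribution $w$ on $\mathcal P^0$, and let $q$ be the corresponding mixture density of $X$. Draw $P\sim w$, and then draw $X$ from the density $p$ of that model. The negative part of $\log(p/q)$ has mean at most 1, so
$$\Pr(p>e^rq)\le(C_m+1)/r .$$
Let $V(P,x)=w\{P':p'(x)\ge p(x)\}$. For each $x$ and $y$, we have $w\{P:V(P,x)\le y\}\le y$. Hence
$$\Pr(V\le e^{-2r},\ p\le e^rq)\le e^r\int q(x)\,e^{-2r}\,\mathrm dx=e^{-r}.$$

Say that a list *fails* if it contains no model with $p'(X)\ge p(X)$. A list of $N=\lceil e^{3r}\rceil$ independent draws from $w$ fails with probability at most
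$$\varepsilon_m=(C_m+1)/r+e^{-r}+\exp(-e^r)\to0 .$$
Thus, for every $w$, some list of length $N$ has average failure probability at most $\varepsilon_m$. The minimax theorem for finite games gives a random list whose failure probability is at most $\varepsilon_m$ for every $P\in\mathcal P^0$. Theorem 3, applied conditionally on the list with complexity $\log N$, proves (c) uniformly over $\mathcal P^0$.

Finally, if $\|P-P^0\|_1\le1/m$, then the two joint laws of $(\theta,X)$ are within $1/m$ in $L_1$, and $E_P|L_i^P-L_i^{P^0}|\le2/m$. So (c) extends to $\mathcal P_m$. ∎

## Appendix B: Proofs of other results

### B.1. Proof of lemma 1

After relabelling, we may assume that $\pi$ is MTP$_2$. Put $\zeta=\theta-\pi\theta$. For $w\in[0,1]^m$, the FKG and Jensen inequalities give
$$\pi(e^{\pm s\mathbf 1\cdot\zeta})\ge\pi(e^{\pm sw\cdot\zeta})\,\pi(e^{\pm s(\mathbf 1-w)\cdot\zeta})\ge\pi(e^{\pm sw\cdot\zeta}).$$
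Write $v=v^+-v^-$ with $v^\pm\in[0,1]^m$. By the Cauchy–Schwarz inequality,
$$\pi(e^{sv\cdot\zeta/2})\le\{\pi(e^{sv^+\cdot\zeta})\,\pi(e^{-sv^-\cdot\zeta})\}^{1/2}\le e^{\Psi_\pi(s)/2}.$$
For the second claim, take $v=\operatorname{sgn}(\nu\theta-\pi\theta)$ and use the entropy inequality. ∎

### B.2. Proof of lemma 2

Let $T=(1-u)^{-1}\sum_{i\notin S}\sigma_it(W_i)$. Given $\theta$, the difference $M-T$ is a sum of $m$ independent centred terms, each with range of length at most $1/\{\kappa(1-u)\}$. Hoeffding's lemma bounds $Ee^{\pm s(M-T)}$ by the right-hand side of the claim. Since $T$ is a function of $(S,W_{S^c})$,
$$e^{\Psi_{\pi^S}(s)/2}=\{\pi^S(e^{s(M-T)})\}^{1/2}\{\pi^S(e^{-s(M-T)})\}^{1/2}.$$
Take expectations and apply the Cauchy–Schwarz inequality. ∎

### B.3. Proof of lemma 3

Let $S$ be the first fold, so that $u=1/K\le1/2$. Conditionally on $i\notin S$, the set $S$ has the law of $S(i)\setminus\{i\}$. Therefore
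$$E_{\mathrm f}\|\pi\theta-\pi^S\theta\|_1\ge(1-u)D\ge D/2 .$$
Apply lemma 1 with reference measure $\pi^S$, and then the Jensen and Cauchy–Schwarz inequalities. This gives
$$Ee^{sD/8}\le\{Ee^{\mathrm{KL}(\pi\|\pi^S)}\}^{1/2}\{Ee^{\Psi_{\pi^S}(s)/2}\}^{1/2}.$$
By lemma 2, the second factor is at most $\exp\{s^2m/(4\kappa^2)\}$.

For the first factor, condition on $(S,Y,W_{S^c})$. Let $\rho$ and $\rho_1$ be the laws of $\theta_S$ under $\pi^S$ and $\pi$. The ratio $\pi/\pi^S$ depends only on $\theta_S$, so Jensen's inequality gives
$$e^{\mathrm{KL}(\pi\|\pi^S)}\le H:=\sum_{\eta:\rho(\eta)>0}\rho_1(\eta)^2/\rho(\eta).$$
Since $\rho_1^2\le\rho_1$, and $\rho_1$ has conditional mean $\rho$, the conditional mean of $H$ is at most $2^{|S|}$.

For a second bound, write $f_\eta=\prod_{i\in S}f_{\eta_i}$. The same conditional mean equals
$$\sum_\eta\rho(\eta)\int\frac{f_\eta^2}{\sum_{\eta'}\rho(\eta')f_{\eta'}}\le\sum_{\eta,\eta'}\rho(\eta)\rho(\eta')\int\frac{f_\eta^2}{f_{\eta'}},$$
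where we used the convexity of $x\mapsto1/x$. The last integral factorizes over $S$. Together, the two bounds show that the conditional mean is at most $(1+\chi)^{|S|}$. Finally, $E(1+\chi)^{|S|}=(1+\chi/K)^m\le e^{\chi m/K}$. ∎

### B.4. Proof of lemma 4

Fix the assignment, with folds $S_1,\ldots,S_K$. Put $V_k=\sum_{i\in S_k}\{(1-\theta_i)g_i-h_i\}$. Given $(\theta,Y,W_{S_k^c})$, the summands are independent. Each has mean 0, because both of its terms have mean $(1-\theta_i)\int g_i\,\mathrm dF_0$. Each has range of length at most $2+1/\kappa\le3/\kappa$. Hölder's inequality and Hoeffding's lemma give
$$E\exp\Big(s\sum_kV_k\Big)\le\prod_k(Ee^{KsV_k})^{1/K}\le\exp\{9Ks^2m/(8\kappa^2)\}.$$
The statistic $U$ is obtained from $\sum_kV_k$ by taking the conditional expectation given $(W,Y)$ and averaging over assignments. Jensen's inequality completes the proof. ∎

### B.5. Proof of lemma 5

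Take $s=\kappa''(32r/m)^{1/2}$. By lemma 2 with $u=0$, the event
$$\Psi_{\pi''}(s)>s^2m/(4\kappa''^2)+4r=12r$$
has $P_{\vartheta''}$-probability at most $e^{-2r}$. By (3), its intersection with $\{p''\ge e^{-r}p\}$ has $P_\vartheta$-probability at most $e^{-r}$. When $\Psi_{\pi''}(s)\le12r$, lemma 1 bounds the distance by $16r/s=(8mr)^{1/2}/\kappa''$. ∎

### B.6. Proof of lemma 6

*Family (a).* Pass to a subsequence along which the two pairs converge almost everywhere, to $(g_0,g_1)$ and $(g_0',g_1')$. By Scheffé's lemma they also converge in $L_1$.

If the limits agree, dominated convergence gives $\int(f_j')^{1+\gamma}f_j^{-\gamma}\to1$ for $j=0,1$. This is alternative (i).

If they differ, the sets
$$\{(1-w)g_0+wg_1:\varepsilon_0\le w\le1-\varepsilon_0\},\qquad\{(1-w)g_0'+wg_1':0\le w\le1\}$$
are disjoint, compact and convex in $L_1$. Some bounded function $\phi$ separates them strictly. For large $m$, the conditional means of $m^{-1}\sum_i\phi(X_i)$ under $f$ with $\theta\in G$, and under $f'$ with any $\theta$, are therefore separated by a fixed gap. Hoeffding's inequality gives alternative (ii).

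*Family (b).* Put $\Delta=\Sigma-\Sigma'$. Pass to a subsequence along which $a\to a_\infty$, $a'\to a_\infty'$ and $m^{-1}\sum_{i,j}\Delta_{ij}^2\to\omega$.

We use Gaussian concentration. Given $\theta$, an $l$-Lipschitz function of $X$ deviates from its mean by more than $y$ with probability at most $2\exp\{-y^2/(2Bl^2)\}$. For alternative (ii), it therefore suffices to find an $O(m^{-1/2})$-Lipschitz statistic whose conditional means are separated by a fixed gap.

*Case 1: $a_\infty\ne a_\infty'$.* Choose $s$ slightly larger than $\pi/\max(a_\infty,a_\infty')$, where $\pi$ now denotes the usual constant. Then $\sin(sa_\infty)$ and $\sin(sa_\infty')$ have strictly opposite signs. We have
$$E\{\sin(sX_i)\mid\theta\}=\theta_i\sin(sa)\,e^{-s^2\Sigma_{ii}/2}.$$
Under $f$ with $\theta\in G$, the mean of $m^{-1}\sum_i\sin(sX_i)$ is bounded away from 0. Under $f'$ it is 0 or has the opposite sign. This gives alternative (ii).

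*Case 2: $a_\infty=a_\infty'$ and $\omega>0$.* Put $\tau=\omega/(4B)$. Each row of $\Delta$ has absolute sum at most $2B$. Entries smaller than $\tau$ in absolute value therefore contribute at most $\omega m/2$ to $\sum\Delta_{ij}^2$. Hence the set $\mathcal E=\{(i,j):|\Delta_{ij}|\ge\tau\}$ has size of order $m$, and each index belongs to at most $4B/\tau$ of its pairs.

Note that $\operatorname{var}(Z_i+Z_j)-\operatorname{var}(Z_i-Z_j)=4\Sigma_{ij}$, including when $i=j$. For each pair in $\mathcal E$, we can thus choose a sign such that $\operatorname{var}(Z_i\pm Z_j)$ differs by at least $2\tau$ between the two laws. Under either law, uniformly in $\theta$ and in the pair,
$$E[\cos\{2\pi(X_i\pm X_j)/a_\infty\}\mid\theta]=\exp\{-2\pi^2\operatorname{var}(Z_i\pm Z_j)/a_\infty^2\}+o(1).$$
The variances are at most $4B$, so these means differ by a fixed amount. Average the cosines over $\mathcal E$, with signs chosen so that the differences add. The resulting statistic is $O(m^{-1/2})$-Lipschitz, which gives alternative (ii).

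*Case 3: $a_\infty=a_\infty'$ and $\omega=0$.* The eigenvalues $\rho_k$ of $\Sigma^{-1}\Sigma'$ lie in $[B^{-2},B^2]$ and satisfy $\sum_k(\rho_k-1)^2=o(m)$. Take $\gamma=1/(2B^2)$, so that $1+\gamma-\gamma\rho_k\ge1/2$. The logarithm of the integral in alternative (i) equals
$$-\frac12\sum_k\{\gamma\log\rho_k+\log(1+\gamma-\gamma\rho_k)\}+\frac{\gamma(1+\gamma)}2(a-a')^2\,\theta^{\mathrm T}\{(1+\gamma)\Sigma-\gamma\Sigma'\}^{-1}\theta .$$
This is $O\{\sum_k|\rho_k-1|+m(a-a')^2\}=o(m)$, uniformly in $\theta$. ∎
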